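# RATES OF CONVERGENCE IN ALL DIMENSIONS FOR RANDOM SECTIONS AND SHADOWS OF CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex body in the unit ball of $\mathbb R^d$, with the origin in its interior, is to be recovered from $n$ independent, uniformly distributed hyperplane sections or shadows. The smallest Hausdorff error that any method can guarantee with probability $3/4$ is determined, up to absolute constants, for all $n$ and $d$. It is $\min\{1,d^{1/4}n^{-1/2},d/n\}$ for sections and $\min\{n^{-1/2},\sqrt d/n\}$ for shadows on hyperplanes. Matching upper and lower bounds are also proved for shadows of every codimension and under fixed curvature bounds. In fixed dimension, Dümbgen and Walther obtained the exponent $1$ in general and $2$ under curvature bounds. Uniformly in the dimension, the best exponents are $0$ and $2/3$ for sections, and $1/2$ and $1$ for shadows on hyperplanes.

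CONVEX SET; HAUSDORFF DISTANCE; HIGH DIMENSION; MINIMAX LOWER BOUND; RANDOM HYPERPLANE; RANDOM PROJECTION

AMS 2020 SUBJECT CLASSIFICATION: PRIMARY 60D05; SECONDARY 52A22, 52A23, 62C20

## 1. Introduction

Let $B$ be the closed unit ball of $\mathbb R^d$, $d\ge2$, and let $\mathcal K$ be the class of compact convex sets $K\subset B$ with $0\in\operatorname{int}(K)$. We consider two problems from Dümbgen and Walther (1996).

- I: How well can $K$ be recovered from its intersections with $n$ random hyperplanes?
- II: How well can $K$ be recovered from its shadows on $n$ random subspaces?

For the second problem see also Small (1991). Dümbgen and Walther used the convex hull of the sections and the intersection of the cylinders over the shadows. For hyperplanes they obtained, in both problems, an almost sure Hausdorff error $O(\log n/n)$, and $O((\log n/n)^2)$ under a curvature condition. These exponents do not involve $d$, but the constants may depend on $d$ and $K$. This leaves open how many observations are needed when $d$ is large, and whether another method needs fewer.

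Sharper results on the Hausdorff distance mostly concern random polytopes in fixed dimension; see Bárány (1989), Glasauer and Schneider (1996), Hug and Schneider (2014) and Prochno et al. (2024). Brunel (2019) gives explicit deviation inequalities and minimax rates for samples of points. High-dimensional tessellations by random hyperplanes were studied by Plan and Vershynin (2014) and Dirksen et al. (2022), with the aim of encoding distances. We know of no earlier bounds for Problems I and II that are sharp in $d$.

Here we find the best possible error in both problems up to absolute constants. The lower bounds apply to every method of reconstruction. For example, the number of observations needed for a small error $\varepsilon$ over all of $\mathcal K$ is of order
$$
\begin{cases}\sqrt d\,\min\{\varepsilon^{-2},\sqrt d/\varepsilon\}&\text{for hyperplane sections,}\\ \min\{\varepsilon^{-2},\sqrt d/\varepsilon\}&\text{for shadows on hyperplanes.}\end{cases}
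$$
Thus a bounded number of shadows suffices in all dimensions, whereas no bounded number of sections does.

Problem I is treated in Section 2 and Problem II in Section 3. Section 4 contains the proofs.

## 2. Results for Problem I

We write $d_H$ for Hausdorff distance, $h(M,u):=\sup_{x\in M}\langle x,u\rangle$ for the support function, $B(x,r):=x+rB$ and $\ell(x):=1+\max\{0,\log x\}$. The letters $c,C$ denote positive absolute constants, which may change from line to line. The notation $a\asymp b$ means $cb\le a\le Cb$. In particular, no constant depends on $d$, $n$ or $K$.

Let $H_i:=\{x:\langle x,U_i\rangle=A_i\}$, where the $U_i$ are uniform on $\partial B$, the $A_i$ are uniform on $[-1,1]$, and all are independent. An *estimator* is a non-empty compact set $\hat K$ depending measurably on the observations $(H_i,K\cap H_i)$, $i\le n$. For $\mathcal C\subset\mathcal K$ define
$$
e_{\rm I}(\mathcal C):=\inf\Big\{\varepsilon>0:\ \text{some estimator satisfies }\sup_{K\in\mathcal C}\mathbf P\{d_H(K,\hat K)>\varepsilon\}\le\tfrac14\Big\}.
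$$
The estimator of Dümbgen and Walther, with the origin added, is
$$
K_n:=\operatorname{conv}\Big(\{0\}\cup\bigcup_{i\le n}(K\cap H_i)\Big).
$$
Let $\mathcal K_S$ consist of all $K\in\mathcal K$ satisfying their smoothness condition, with its constant fixed as follows.

*Condition (S).* If $s,s'$ are outer unit normals at $x,x'\in\partial K$, then $|s-s'|\le3|x-x'|$.

**Theorem 1.** *Let $d\ge2$ and $n\ge1$.*

[a] *For every $K\in\mathcal K$, $\ \mathbf E\,d_H(K,K_n)\le C\min\{1,d^{1/4}n^{-1/2},d/n\}$.*

[b] *The best possible errors are*
$$
e_{\rm I}(\mathcal K)\asymp\min\{1,d^{1/4}n^{-1/2},d/n\},\qquad
e_{\rm I}(\mathcal K_S)\asymp\begin{cases}n^{-2/3}&\text{if }n\le d^{3/2},\\ (d/n)^2\,\ell(n/d^{3/2})^2&\text{if }n\ge d^{3/2}.\end{cases}
$$
*Both orders are attained by $K_n$.*

The exponent $2/3$ is due to hyperplanes with small offsets $A_i$. These also produce the cubic term in the bounds of Dirksen et al. (2022).

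## 3. Problem II and its comparison with Problem I

Let $1\le m\le d-1$, and let $E_1,E_2,\dots$ be independent, uniformly distributed $m$-dimensional linear subspaces. We observe $E_i$ and the orthogonal projection of $K$ onto $E_i^\perp$, or equivalently the cylinder $K+E_i$, for $i\le n$. Define $e_{\rm II}(\mathcal C)$ as above for these observations, and put
$$
K^{(n)}:=B\cap\bigcap_{i\le n}(K+E_i),\qquad \psi:=\max\{1/n,\,m/d\}^{1/2}\,\min\{1,\,d/n\}^{1/m}.
$$
Let $\mathcal K_{NF}$ consist of all $K\in\mathcal K$ satisfying the dual condition of Dümbgen and Walther with constant one.

*Condition (NF).* If $s,s'$ are outer unit normals at $x,x'\in\partial K$, then $|x-x'|\le|s-s'|$.

**Theorem 2.** *Let $1\le m<d$ and $n\ge1$. The constants below are also independent of $m$.*

[a] *For every $K\in\mathcal K$ and $0<\tau\le1$,*
$$
\mathbf P\big\{d_H(K,K^{(n)})\ge5\tau\sqrt{m/d}\big\}\le\exp\big(5d-n(c\tau)^m\big).
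$$

[b] *The best possible errors are*
$$
e_{\rm II}(\mathcal K)\asymp\psi,\qquad e_{\rm II}(\mathcal K_{NF})\asymp\psi^2\,\ell(n/d)^{2/m}.
$$
*Both orders are attained by $K^{(n)}$.*

For $d\le n$ we have $\psi=\sqrt m\,d^{1/m-1/2}n^{-1/m}$. This increases with $d$ if $m=1$ and decreases with $d$ if $m\ge3$. For $m=2$, the best error over $\mathcal K$ is of order $n^{-1/2}$ for all $n$ and all $d\ge3$.

The next two statements are read off from Theorems 1 and 2.

**Corollary 1.** *Let $m=1$. Then*
$$
\sup_de_{\rm I}(\mathcal K)\asymp1,\quad\sup_de_{\rm I}(\mathcal K_S)\asymp n^{-2/3},\quad\sup_de_{\rm II}(\mathcal K)\asymp n^{-1/2},\quad\sup_de_{\rm II}(\mathcal K_{NF})\asymp n^{-1}.
$$

**Corollary 2.** *Let $m=1$ and $0<\varepsilon\le c$. The least $n$ with $e_{\rm II}(\mathcal K)\le\varepsilon$ is of order $\min\{\varepsilon^{-2},\sqrt d/\varepsilon\}$. The least $n$ with $e_{\rm I}(\mathcal K)\le\varepsilon$ is of order $\sqrt d$ times this.*

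The lower bounds are specific to uniform sampling. By (6) below, $n$ equally spaced lines $E_i$ in a fixed plane give an error of at most $\pi/n$ in every dimension. Uniform directions therefore lose a factor of order at least $\min\{n,d\}^{1/2}$.

## 4. Proofs

Let $\sigma$ be the uniform distribution on $\partial B$, $\kappa_k$ the volume of the $k$-dimensional unit ball, and $\Pi_i$ the orthogonal projection onto $E_i$. Let $g$ be a standard Gaussian vector in $\mathbb R^d$, independent of the observations, and put $\omega(M):=\mathbf E_g\,h(M,g)$.

*Proof of Theorem 1[a].* We smooth the error by Gaussian noise at all dyadic scales and control each scale by relative entropy. This combination of chaining and change of measure is in the spirit of Audibert and Bousquet (2007).

Put $n':=n/\sqrt d$. Since $d_H(K,K_n)\le1$, we may assume $n'\ge1$. Define
$$
\Phi(u):=h(K,u)-h(K_n,u),\qquad K(u,r):=\{x\in K:\langle x,u\rangle\ge h(K,u)-r\}.
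$$
Then $d_H(K,K_n)=\max_{\partial B}\Phi$. Let $W(u):=\omega(K(u,\Phi(u)))$ if $\Phi(u)>0$, and $W(u):=0$ otherwise. We claim that
$$
\mathbf E_g\Phi(u+\beta g)\ge\Phi(u)-\beta W(u)\qquad\forall\beta>0.\tag{1}
$$
Assume $r:=\Phi(u)>0$ and take $x\in K(u,0)$. Every $z\in K_n$ equals $x+\lambda(z'-x)$ with $\lambda\ge1$, $z'\in K(u,r)$ and $\langle z'-x,u\rangle=-r$. If $\delta:=r-h(K(u,r)-x,v)$ is positive, then $\langle z-x,u+v\rangle\le-\lambda\delta\le-\delta$, whence $\Phi(u+v)\ge\delta$. For $\delta\le0$ the last inequality is trivial. Averaging over $v=\beta g$ gives (1).

Since $\Phi$ is Lipschitz, repeated use of (1) yields
$$
\Phi(s)\le\mathbf E_g\Phi(s+g)+2\sum_{k\ge1}2^{-k}\,\mathbf E_gW(s+2^{-k}g)\qquad\forall s\in\partial B.\tag{2}
$$

Now fix $u\ne0$ and $0<y<\omega(K)$. The caps $K(u,r)$, $r\ge0$, grow continuously. Let $M$ be the first one with $\omega(M)\ge y$. If $W(u)>y$, then all the hyperplanes miss $M$. Each of them meets $M$ with probability $\int h(M,\cdot)\,d\sigma\ge y/\sqrt d$, so
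$$
\mathbf P\{W(u)>y\}\le e^{-n'y}.\tag{3}
$$

For large $y$ this can be improved. Let $\mathcal A$ be the event that $\#\{i\le n:|A_i|\le a\}\ge na/4$ for all $a\in[d^{-1/2},1]$. Chebyshev's inequality at the points $a=2^kd^{-1/2}$ gives $\mathbf P(\mathcal A^c)\le8/n'$. The function $h(M,\cdot)$ is $1$-Lipschitz. By concentration on the sphere, for $y\ge C$ both $h(M,U_i)$ and $h(M,-U_i)$ exceed $y/(2\sqrt d)$ with probability at least $1-e^{-cy^2}$. In that case $H_i$ meets $M$ whenever $|A_i|\le y/(2\sqrt d)$. On $\mathcal A$ there are at least $n'y/8$ such offsets.

Conditioning on the offsets, and using (3) for $y\le C$, we obtain
$$
\mathbf P(\{W(u)>y\}\cap\mathcal A)\le e^{-cn'f(y)},\qquad f(y):=\max\{y,y^3\}.
$$
After halving $c$, this gives $\mathbf E\,1_{\mathcal A}\,e^{cn'f(W(u))}\le2$.

For every $s\in\partial B$, the relative entropy of $\mathcal N(s,4^{-k}I)$ with respect to $Q_k:=\mathcal N(0,(4^{-k}+1/d)I)$ equals
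$$
D_k:=(d/2)\log(1+4^k/d)\ge1.
$$
Jensen's inequality and the variational inequality for relative entropy give
$$
cn'f\big(\mathbf E_gW(s+2^{-k}g)\big)\le D_k+\log\int e^{cn'f(W)}\,dQ_k .
$$
The right side does not involve $s$. As $f^{-1}(x)=\min\{x,x^{1/3}\}$ is concave, it follows that
$$
\mathbf E\Big[1_{\mathcal A}\sup_{s\in\partial B}\mathbf E_gW(s+2^{-k}g)\Big]\le f^{-1}(CD_k/n').
$$
Now $\sum_k2^{-k}D_k\le C\sqrt d$. Also $D_k\le4^k$ and $\sum_k2^{-k}f^{-1}(4^k/n')\le C/\sqrt{n'}$. Hence the series in (2) contributes at most $C\min\{\sqrt d/n',1/\sqrt{n'}\}$ to $\mathbf E[1_{\mathcal A}\max_{\partial B}\Phi]$. This is the asserted order.

It remains to bound the first term in (2). The cap $K(u,\Phi(u))$ contains a homothetic copy of $K$ with ratio $\Phi(u)/h(K-K,u)$. Thus
$$
\Phi(u)\le W(u)\,h(K-K,u)/\omega(K).
$$
By (3), $\mathbf EW(u)^2\le2/n'^2$. By equivalence of the Gaussian moments of a norm, $\mathbf E_g\,h(K-K,g)^2\le C\omega(K)^2$. Finally,
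$$
\mathbf E_g\Phi(s+g)=\mathbf E_g\Phi(g)e^{\langle s,g\rangle-1/2}\le\big(e\,\mathbf E_g\Phi(g)^2\big)^{1/2}.
$$
So the first term contributes at most $C/n'$, as does the event $\mathcal A^c$. ∎

The remaining upper bounds use two standard estimates.

**Lemma 1.** [a] *With probability at least $1-e^{-d}$, we have $n^{-1}\sum_{i\le n}|\Pi_iz|^2\le4m/d+32/n$ for all $z\in B$.*

[b] *Let $Y_1,\dots,Y_n$ be independent and identically distributed, $n\ge d$. Let $q(y,z)$ be a polynomial of degree at most two in $z\in\mathbb R^k$, $k\le2d$, with coefficients measurable in $y$. With probability at least $0.9$, every $z$ with $\mathbf P\{q(Y_1,z)\ge0\}\ge C(d/n)\ell(n/d)$ satisfies $q(Y_i,z)\ge0$ for some $i$.*

*Proof of Lemma 1.* For $s\in\partial B$, Jensen's inequality gives $\mathbf E\exp(d|\Pi_1s|^2/4)\le\mathbf E\exp(|\Pi_1g|^2/4)=2^{m/2}$. So $\sum_i|\Pi_is|^2$ exceeds $2mn/d+16$ with probability at most $e^{-4d}$. The maximum of this quadratic form is at most twice its maximum over a $1/4$-net of at most $9^d$ points. This proves [a].

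By the bound of Warren (1968) on sign patterns of polynomials, the sets $\{y:q(y,z)\ge0\}$ form a class of Vapnik–Chervonenkis dimension at most $Cd$. For such a class, $C(d/p)\log(2/p)$ sample points meet every member of probability at least $p$, with probability at least $0.9$ (Blumer et al. 1989). This proves [b]. ∎

*Proof of the upper bounds in Theorem 1[b].* For $\mathcal K$ use part [a] and Markov's inequality.

For $K\in\mathcal K_S$ put $\nu:=n/d^{3/2}$ and $t_1:=\min\{n^{-1/3},d/n\}\ell(\nu)$. The claimed order is $t_1^2$, and we may assume that $t_1$ is below a small absolute constant. Every boundary point of $K$ lies in a ball of radius $1/6$ contained in $K$; see Dümbgen and Walther (1996, proof of Corollary 1). Suppose $\Phi(s)>6t^2$ for some $s\in\partial B$ and $t\le1/6$. Then all the hyperplanes miss some $(d-1)$-dimensional disc of radius $t$ which is orthogonal to $s$ and has centre $z\in B$. That is,
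$$
(\langle z,U_i\rangle-A_i)^2>t^2(1-\langle s,U_i\rangle^2)\qquad\forall i\le n.\tag{4}
$$
We show that for $t=Ct_1$ no such pair $(z,s)$ exists, with probability at least $3/4$. Let $\nu_0$ be a large absolute constant.

If $\nu\ge\nu_0$, keep only the indices with $|A_i|\le a:=\min\{1,4/\sqrt d\}$. With probability at least $0.9$ there are at least $d\nu/2$ of them. For fixed $(z,s)$, Markov's inequality shows that $|\langle z,U_i\rangle|\le a$ and $\langle s,U_i\rangle^2\le3/4$ hold together with probability at least $1/4$. Hence, for $t\le d^{-1/2}$, a retained index violates (4) with probability at least $ct\sqrt d$. Lemma 1[b] now applies with $t=C\ell(\nu)/(\nu\sqrt d)=Ct_1$, which is at most $d^{-1/2}$ by the choice of $\nu_0$.

If $\nu\le\nu_0$, keep the indices with $|A_i|\le a:=\max\{n^{-1/3},d^{-1/2}\}$. Here $a\le\nu_0t_1$ is small, and with probability at least $0.9$ there are at least $1/(2a^2)$ such indices. Apply Lemma 1[a] to their normals, with $m=1$. For every $(z,s)$, some retained index satisfies $\langle z,U_i\rangle^2+\langle s,U_i\rangle^2\le(12a)^2$. This index violates (4) for $t=20a$. ∎

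For Theorem 2[a] we show that a point outside $K$ either is quickly excluded by the shadows or adds a large volume when joined to $K$. Trading the number of caps against their volume goes back to Bárány and Larman (1988).

We first describe $E_1$ relative to a fixed $s\in\partial B$. Almost surely $E_1=\{v+\langle a,v\rangle s:v\in F\}$, where $F$ is a uniform $m$-dimensional subspace of $s^\perp$ and $a\in F$. The variable $|\Pi_1s|^2=|a|^2/(1+|a|^2)$ is independent of $F$. It has the beta distribution with parameters $m/2$ and $(d-m)/2$, and mean $b^2$, where $b:=\sqrt{m/d}$. By rotational invariance, the density of $a$ given $F$ is the left side of
$$
\frac{\Gamma(d/2)}{\pi^{m/2}\Gamma((d-m)/2)}\,(1+|a|^2)^{-d/2}\ge\frac{c^m}{\kappa_mb^m}\qquad\text{for }|a|\le b.\tag{5}
$$
The inequality follows from Stirling's formula and $(1+b^2)^{-d/2}\ge e^{-m/2}$.

Put $\varepsilon:=\tau b$ and $L:=K+\varepsilon B\subset2B$. Let $r(x)$ be the distance from $x$ to $L$, and let $G:=\{x:\varepsilon\le r(x)\le4\varepsilon\}$. For $x\in G$ let $\bar x$ be the nearest point of $L$, let $s:=(x-\bar x)/r(x)$, and define
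$$
D(x):=\{v\in s^\perp:\bar x+v\in\operatorname{conv}(L\cup\{x\})\}.
$$
This set lies in $4B$. It contains $(\varepsilon/2)B\cap s^\perp$, because $B(\bar x-\varepsilon s,\varepsilon)\subset L$. Write its $(d-1)$-volume as $\kappa_{d-1}\theta(x)^{d-1}$, and put $w(x):=4/\theta(x)\ge1$. The hyperplane $\bar x+s^\perp$ meets the interior of $\operatorname{conv}(L\cup\{x\})$, so $w$ is continuous on $G$.

**Lemma 2.** *With $p:=(c\tau)^m$ for a suitable $c$, $\ \mathbf P\{x\in L+E_1\}\le(e\,w(x))^{-p}$ for all $x\in G$.*

*Proof of Lemma 2.* Call the probability $q$ and omit the argument $x$. If $x+E_1$ meets $L$, then it meets $\bar x+D$, and so $h(D\cap F,-a)\ge\varepsilon$. Let $\rho$ be the radial function of $D$ and $u$ a uniform unit vector in $F$. Then $\mathbf E\rho(u)^{d-1}=\theta^{d-1}$.

With probability at least $1/2$ we have $\rho(u)\le2\theta$. In this case $h(D\cap F,v)\le2\theta$ for some unit vector $v\in F$. The convex set $\{a\in F:h(D\cap F,-a)<\varepsilon,\ |a|\le b\}$ then contains the open ball of radius $\varepsilon/4$ about the origin, and a half-open segment of length $\varepsilon\min\{w/8,1/\tau\}$ starting there. Its volume is therefore at least $c^m\kappa_m\varepsilon^m\min\{w,1/\tau\}$. By (5),
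$$
1-q\ge(c\tau)^m\min\{w,1/\tau\}.
$$

For large $w$ we use the volume ratio argument of Szarek and Tomczak-Jaegermann (1980). Let $R:=\max\{|v|:v\in D\cap F\}\ge\varepsilon/2$. The gauge of $D$ is $(2/\varepsilon)$-Lipschitz, so $\rho\ge R/2$ on a cap of radius $\varepsilon/(2R)$ in the unit sphere of $F$. This cap has normalized measure at least $\frac12(\varepsilon/(4R))^{m-1}$; see Ball (1997, Lemma 2.3). Consequently
$$
\theta^{d-1}\ge2^{-d}(\varepsilon/4)^{m-1}\,\mathbf ER^{d-m}.
$$
Since $b^{m-1}\ge e^{-d/2}$, this yields $\mathbf E(R/\tau)^{d-m}\le(C\theta/\tau)^{d-1}$. If $C\theta\le\tau$, Jensen's inequality gives $\mathbf ER\le C\theta$.

Moreover, $x\in L+E_1$ implies $|a|\ge\varepsilon/R$, and hence $|\Pi_1s|\ge\varepsilon/(3R)$. Given $F$, this has probability at most $3Rb/\varepsilon=3R/\tau$. Thus $q\le C'/(\tau w)$ with an absolute constant $C'\ge1$. The case $C\theta>\tau$ is covered by taking $C'$ large.

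If $w\ge e(C'/\tau)^2$, the last bound gives $q\le(ew)^{-1/2}$. Otherwise $\log(ew)\le C\min\{w,1/\tau\}$, and the bound for $1-q$ completes the proof. ∎

*Proof of Theorem 2[a].* We may assume $np\ge2d$. Let $\hat L:=\bigcap_{i\le n}(L+E_i)$ and
$$
Y:=\int_{G\cap\hat L}w(x)^{2d}\,dx.
$$
The level sets of $r$ in $G$ bound convex subsets of $6B$, so $G$ has volume at most $3\varepsilon d\kappa_d6^{d-1}$. By Lemma 2,
$$
\mathbf EY\le3\varepsilon d\kappa_d6^{d-1}e^{-np}.
$$

Suppose $d_H(K,K^{(n)})\ge5\varepsilon$. Then the closed convex set $\hat L$ contains a point with $r=4\varepsilon$. Let $x$ maximize $\log r+1/(2w)$ on $G\cap\hat L$. Then $r(x)\ge4e^{-1/2}\varepsilon\ge2\varepsilon$.

The cone with apex $x$ and base $\bar x+D(x)$ lies in $\hat L$. Shrink it towards $x$ by the factor $\delta:=1/(4w(x))$, and call the result $Q$. For $y\in Q$ we have $(1-\delta)r(x)\le r(y)\le r(x)$, so $Q\subset G\cap\hat L$. By maximality,
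$$
\frac1{2w(y)}\le\frac1{2w(x)}-\log(1-\delta)\le\frac1{w(x)}.
$$
Thus $w\ge w(x)/2$ on $Q$. Since $\kappa_{d-1}\ge\kappa_d/2$, the volume of $Q$ is
$$
\delta^dr(x)\kappa_{d-1}\theta(x)^{d-1}/d\ge\varepsilon\kappa_dw(x)^{-2d}/(4d).
$$
Hence $Y\ge\varepsilon\kappa_d4^{-d}/(4d)$. By Markov's inequality, this has probability at most $2d^2\,24^de^{-np}\le e^{5d-np}$. ∎

*Proof of the upper bounds in Theorem 2[b].* Let $T:=\max_{s\in\partial B}\min_{i\le n}|\Pi_is|$. In analogy with Theorem 1[b] of Dümbgen and Walther (1996),
$$
d_H(K,K^{(n)})\le\begin{cases}2T&\text{for }K\in\mathcal K,\\4T^2&\text{for }K\in\mathcal K_{NF}.\end{cases}\tag{6}
$$
Indeed, write $x\in K^{(n)}\setminus K$ as $y+rs$, where $y$ is the nearest point of $K$ and $|s|=1$. Choose $i$ with $|\Pi_is|\le T$. There is $v\in E_i$ with $x-v\in K$, and $r\le\langle v,s\rangle\le2T$.

Under (NF) we may thus assume $T\le1/2$. Let $u$ be the normalized projection of $s$ onto $E_i^\perp$, and let $y'\in\partial K$ have outer normal $u$. Then
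$$
r/2\le r\langle s,u\rangle\le\langle y'-y,u\rangle\le\langle y'-y,u-s\rangle\le|u-s|^2\le2T^2,
$$
which proves (6).

For $\mathcal K$ take $\tau:=C(d/n)^{1/m}$ with $C$ large. If $\tau\le1$, use part [a]. Otherwise use (6) and Lemma 1[a], which gives $T^2\le36\max\{1/n,m/d\}$.

For $\mathcal K_{NF}$ take $\tau:=C((d/n)\ell(n/d))^{1/m}$. If $\tau>1$, use Lemma 1[a] again. If $\tau\le1$, then $\mathbf P\{|\Pi_1s|\le\tau b\}\ge(c\tau)^m$ by (5). Lemma 1[b] then gives $T\le\tau b$ with probability at least $0.9$. ∎

The lower bounds require a fixed body with many separate features, at least one of which escapes all the observations. The next two lemmas bound the measure of the set of directions that escape. The first exploits symmetry in a second moment, as Aubin et al. (2019) do for symmetric perceptrons. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$.

**Lemma 3.** *There is an absolute $\alpha>0$ with the following property. Let $\Gamma_1,\dots,\Gamma_N$ be independent standard Gaussian $m\times d$ matrices, and let $0<\tau\le\alpha$. Let $\Omega_j=-\Omega_j\subset\mathbb R^m$ be Borel sets with $\gamma(\mu\Omega_j+z)\le\mu\tau$ for all $\mu\ge1$ and $z\in\mathbb R^m$. Suppose that $P:=\sum_j\gamma(\Omega_j)\le\alpha d\log(1/\tau)$. Then, with probability at least $0.95$,*
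$$
Z:=\sigma\{s:\Gamma_js\notin\Omega_j\text{ for all }j\}\ge\tfrac12e^{-2P}.
$$

*Proof of Lemma 3.* Put $p_j:=\gamma(\Omega_j)\le\tau$. For unit vectors with $\langle s,s'\rangle=\varrho$, let $V_j(\varrho)$ be the covariance of the events $\{\Gamma_js\in\Omega_j\}$ and $\{\Gamma_js'\in\Omega_j\}$. Put $z:=-\log(1-\varrho^2)$. Conditioning on $\Gamma_js$ gives
$$
V_j(\varrho)\le p_j\min\{1,\tau e^{z/2}\}.
$$
By the Hermite expansion and the symmetry of $\Omega_j$, the function $V_j$ is a power series in $\varrho^2$ with non-negative coefficients and no constant term. Hence:

- if $\varrho^2\le1/2$, then $V_j(\varrho)\le2\varrho^2V_j(2^{-1/2})\le3\tau p_jz$;
- if $\log2\le z\le\log(1/\tau)$, then $V_j(\varrho)\le\sqrt\tau\,p_j\le2\sqrt\tau\,p_jz$;
- if $z\ge\log(1/\tau)$, then $V_j(\varrho)\le p_j$.

For small $\alpha$ it follows that $V_j(\varrho)\le p_jz/\log(1/\tau)$ in all cases. Now take $s,s'$ independent and uniform. Then
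$$
\frac{\mathbf EZ^2}{(\mathbf EZ)^2}=\mathbf E\prod_j\Big(1+\frac{V_j(\varrho)}{(1-p_j)^2}\Big)\le\mathbf E(1-\varrho^2)^{-2\alpha d}\le\big(\mathbf E(1-\varrho^2)^{-(d-1)/4}\big)^{16\alpha}.
$$
The last expectation is the ratio of beta functions $\mathrm B(\frac12,\frac{d-1}4)/\mathrm B(\frac12,\frac{d-1}2)$, which is bounded in $d\ge2$. For small $\alpha$ the right side is thus at most $1.01$. Since $\mathbf EZ\ge e^{-2P}$, Chebyshev's inequality gives the claim. ∎

The second lemma uses Gordon's inequality, as Stojnic (2013) does for the spherical perceptron. Let $\xi$ be a standard normal variable.

**Lemma 4.** *There is an absolute $C_1$ with the following property. Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^d$, $d\ge C_1$. Let $y\ge1$ and $a_1,\dots,a_N\ge0$ satisfy*
$$
\Delta^2:=\sum_j\mathbf E\big((\xi+2y-a_j)^+\big)^2\le d/16.
$$
*Then, with probability at least $0.95$,*
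$$
\sigma\big\{s:\langle s,g_j\rangle\le C_1a_j-y/C_1\text{ for all }j\text{ with }|g_j|\le4\sqrt d\big\}\ge e^{-C_1d}.
$$

*Proof of Lemma 4.* Put $\beta_j:=a_j-2y$. We first find $v\in B$ with $\langle v,g_j\rangle\le\beta_j$ for all $j$. Let
$$
\Lambda:=\{\lambda\in[0,\infty)^N:|\lambda|=1,\ \langle\beta,\lambda\rangle\le0\}.
$$
If $\Lambda$ is empty, take $v=0$. Otherwise let $g'$ be standard Gaussian in $\mathbb R^N$. On $\Lambda$ we have $\langle g',\lambda\rangle\le|(g'-\beta)^+|$ and $-\langle\beta,\lambda\rangle\le|(-\beta)^+|\le\Delta$. The inequality of Gordon (1988) is the first step in
$$
\mathbf E\min_{\lambda\in\Lambda}\Big|\sum_j\lambda_jg_j\Big|\ge\mathbf E|g|-\mathbf E\max_{\lambda\in\Lambda}\langle g',\lambda\rangle\ge\sqrt{d-1}-\Delta.
$$
The minimum is a $1$-Lipschitz function of $(g_j)$, so its variance is at most one. For large $d$ it therefore exceeds $\Delta$ with probability at least $0.95$. On this event $|\sum_j\lambda_jg_j|+\langle\beta,\lambda\rangle\ge0$ for all $\lambda\in[0,\infty)^N$, and the separation theorem provides $v$.

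Fix the $g_j$, and let $Q$ be the set of all $x$ with $|\langle x,g_j\rangle|\le a_j+y$ whenever $|g_j|\le4\sqrt d$. Let $X\sim\mathcal N(0,I/(16d))$. The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák 1967). So
$$
\mathbf P\{X\in Q\}\ge\prod_j\mathbf P\{|\xi|\le a_j+1\}\ge\exp\Big(-4\sum_j\mathbf P\{\xi>a_j+1\}\Big)\ge e^{-4\Delta^2}.
$$
By symmetry of $Q$, $\mathbf P\{X\in v+Q\}\ge e^{-8d}\,\mathbf P\{X\in Q\}\ge e^{-9d}$. For large $C$ we also have $\mathbf P\{|X|\notin[1/C,C]\}\le e^{-10d}$. On $v+Q$, the relevant $j$ satisfy $\langle x,g_j\rangle\le2a_j-y$. Thus the uniform vector $X/|X|$ satisfies $\langle X/|X|,g_j\rangle\le2Ca_j-y/C$ for all these $j$ with probability at least $e^{-10d}$. ∎

We now treat both problems together, with the following conventions.

- In Problem I put $m:=1$, $\nu:=n/d^{3/2}$ and $t_0:=\min\{n^{-1/3},d/n\}$. Call $s\in\partial B$ *$t$-hidden* if $H_1,\dots,H_n$ all miss $B(s/2,t)$.
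- In Problem II put $\nu:=n/d$ and $t_0:=\psi$. Call $s\in\partial B$ *$t$-hidden* if $|\Pi_is|>t$ for all $i\le n$.

In both cases $t_0\,\ell(\nu)^{1/m}\le1$, and $t_0=\sqrt{m/d}\,\nu^{-1/m}$ for $\nu\ge1$.

**Lemma 5.** *Let $c_0$ be a sufficiently small absolute constant, and let either*

(i) *$t:=c_0t_0$ and $\zeta:=c_0$, or*

(ii) *$t:=\zeta:=c_0t_0\,\ell(\nu)^{1/m}$.*

*Then there are non-random unit vectors $s_1,\dots,s_M$, at mutual distances at least $\eta:=\zeta/400$, such that with probability at least $0.7$ one of them is $t$-hidden.*

*Proof of Lemma 5.* We first show that
$$
\mathbf P\big\{\sigma\{s:s\text{ is }t\text{-hidden}\}\ge\zeta^{d-1}\big\}\ge0.8.\tag{7}
$$
Decreasing $c_0$ only weakens (7), so different ranges of $\nu$ may be treated separately.

Generate the subspaces and hyperplanes by rejection sampling. In Problem II draw standard Gaussian $m\times d$ matrices $\Gamma_j$, and accept the row space of $\Gamma_j$ if its operator norm is at most $4\sqrt d$. In Problem I draw standard Gaussian vectors $g_j$ and independent $Y_j$ uniform on $[-4\sqrt d,4\sqrt d]$. Accept the hyperplane $\{x:\langle x,g_j\rangle=Y_j\}$ if $|Y_j|\le|g_j|\le4\sqrt d$.

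The accepted objects have the required distributions, and the acceptance probability is at least $c$. So, with probability at least $0.95$, the first $N=Cn$ trials produce $n$ of them. On this event $s$ is $t$-hidden provided that, for all accepted $j\le N$,
$$
|\langle s,g_j\rangle-2Y_j|>8t\sqrt d\quad\text{(Problem I)},\qquad|\Gamma_js|>4t\sqrt d\quad\text{(Problem II)}.\tag{8}
$$

*The case $\nu\ge1$.* Let $\lambda:=1$ in case (i) and $\lambda:=\ell(\nu)$ in case (ii), and put $\tau:=16c_0(\lambda/\nu)^{1/m}$. Since $\ell(\nu)/\nu\le2e^{-\ell(\nu)/2}$,
$$
t\le\tau\le32c_0\,e^{-\lambda/(2m)}.\tag{9}
$$
In Problem II let $\Omega_j$ be the centred closed ball of radius $4t\sqrt d=\tau\sqrt m/4$. Any ball of radius $u\sqrt m$ has $\gamma$-measure at most $(2u)^m$. In particular $P\le N(8c_0)^m\lambda/\nu$.

In Problem I let $\Omega_j:=\{z\in\mathbb R:\big||z|-2|Y_j|\big|\le\tau/2\}$. This set has length at most $2\tau$, and $\mathbf E\gamma(\Omega_j)\le2t$. So $P\le40Nt$ with probability at least $0.95$, and we condition on such values of the $Y_j$.

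In both problems $\gamma(\mu\Omega_j+z)\le\mu\tau$ and $P\le Cc_0d\lambda/m$. By (9), Lemma 3 applies when $c_0$ is small. It shows that (8) holds on a set of measure at least
$$
\tfrac12e^{-2P}\ge\big(\tfrac12e^{-\lambda/(2m)}\big)^{d-1}\ge\zeta^{d-1}.
$$

*The case $\nu\le c_1/m$, with $c_1$ small.* Put $y:=c_2t_0\sqrt d$. In Problem II apply Lemma 4 to the first rows of the $\Gamma_j$, with $a_j=0$. Here $t_0=n^{-1/2}$ and $\Delta^2\le5Ny^2\le Cc_2^2d$.

In Problem I condition on the $Y_j$, and apply Lemma 4 to the vectors $\operatorname{sign}(Y_j)g_j$ with $a_j:=2|Y_j|/C_1$. Here $t_0=n^{-1/3}$. The density of $a_j$ is at most $C/\sqrt d$, so $\mathbf E\Delta^2\le CNy^3/\sqrt d\le Cc_2^3d$.

Choose $c_2$ so that these bounds give $\Delta^2\le d/16$ with probability at least $0.95$. Then choose $c_1$ so small that $y\ge1$ and $d\ge C_1$. By Lemma 4, the left sides in (8) are at least $y/C_1$ on a set of measure at least $e^{-C_1d}$. This proves (7) for small $c_0$.

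*The case $c_1/m\le\nu\le1$.* Increase $n$ to the least value with $\nu\ge1$. This shrinks the set of hidden vectors and changes $t_0$ by a bounded factor. So (7) follows from the first case.

Finally, draw $M':=\lceil3\zeta^{1-d}\rceil$ independent uniform unit vectors, and delete every one that has another within distance $\eta$. Any given set of measure $\zeta^{d-1}$ receives one of the vectors with probability at least $1-e^{-3}$. A cap of radius $\eta$ has measure at most $\eta^{d-1}$, so the set receives a deleted vector with probability at most $M'^2\zeta^{d-1}\eta^{d-1}\le0.04$. By (7), a hidden vector remains with probability at least $0.8\cdot0.91>0.7$. Fubini's theorem now gives a non-random configuration. ∎

*Proof of the lower bounds in Theorems 1[b] and 2[b].* We use a hypercube of alternatives, as in Assouad (1983), built from disjoint caps, as in Dudley (1974). In each case we construct bodies $K_J$, $J\subset\{1,\dots,M\}$, with two properties:

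- $d_H(K_J,K_{J\triangle\{j\}})\ge\varepsilon$ for all $J$ and $j$;
- with probability at least $0.6$, there is an index $j$ such that $K_J$ and $K_{J\triangle\{j\}}$ give the same observations for every $J$.

Choose $J$ uniformly at random, and condition on hyperplanes or subspaces for which such an index $j$ exists. Pairing $J$ with $J\triangle\{j\}$ shows that any estimator has error at least $\varepsilon/2$ with conditional probability at least $1/2$. Hence for some $J$ it has such an error with probability at least $0.3$. The best possible error is therefore at least $\varepsilon/2$.

*Shadows, general bodies.* Use Lemma 5(i) and put $\delta:=\eta^2/32$. The caps $\{x\in B:\langle x,s_j\rangle\ge1-\delta\}$ lie in $B(s_j,\eta/4)$, so they are disjoint. The body
$$
K':=\{x\in B:\langle x,s_j\rangle\le1-\delta\text{ for all }j\}
$$
thus has a circular facet of radius at least $\sqrt\delta$ about each point $(1-\delta)s_j$. Put
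$$
\varepsilon:=\delta t,\qquad y_j:=(1-\delta+\varepsilon)s_j,\qquad K_J:=\operatorname{conv}(K'\cup\{y_j:j\in J\})\in\mathcal K.
$$
Then $h(K_J,s_j)=1-\delta+\varepsilon1\{j\in J\}$.

If $s_j$ is $t$-hidden, each $E_i$ contains a unit vector $v$ with $\langle v,s_j\rangle>t$. The ray from $y_j$ in direction $-v$ reaches the hyperplane of the $j$th facet within distance $\varepsilon/t=\delta$, so it meets that facet. Thus $y_j\in K'+E_i$, and the presence of $y_j$ affects no shadow. Since $\varepsilon\asymp\psi$, this proves $e_{\rm II}(\mathcal K)\ge c\psi$.

*Sections, general bodies.* Use Lemma 5(i), and put $\delta:=\eta^2/2$ and $\varepsilon:=\delta\eta t/16$. Let $K'$ be the convex hull of $\frac{1-\delta}2B$ and all the points $s_j/2$, and define
$$
K_J:=\{x\in K':\langle x,s_j\rangle\le\tfrac12-\varepsilon\text{ for all }j\notin J\}.
$$
Every $x\in K'$ equals $(1-\lambda)s_j/2+\lambda z$ with $0\le\lambda\le1$, $|z|\le1/2$ and $\langle z,s_j\rangle\le(1-\delta)/2$. If $\langle x,s_j\rangle\ge1/2-\varepsilon$, then
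$$
|x-s_j/2|\le\lambda\le2\varepsilon/\delta=\eta t/8.
$$
So the removed tips are disjoint, $K_J\in\mathcal K$, and no hyperplane meets the $j$th tip if $s_j$ is $t$-hidden. Both properties follow, with probability $0.7$. For $n\ge d^{3/2}$ this gives $e_{\rm I}(\mathcal K)\ge cd/n$.

For $n<d^{3/2}$ we make the construction in a subspace $V$ of dimension $k:=\max\{2,\lceil n/\sqrt d\rceil\}\le d$. A hyperplane $H_i$ meets $B\cap V$ with probability at most $\sqrt{k/d}$. Given that it does, $H_i\cap V$ is distributed as in Problem I for the space $V$. The expected number of these hyperplanes is at most $k^{3/2}$. With probability at least $0.95$ their number is therefore at most $n_k:=\lceil20k^{3/2}\rceil$.

Take the bodies constructed above for dimension $k$ and sample size $n_k$. For these,
$$
\varepsilon\asymp k^{-1/2}\asymp\min\{1,d^{1/4}n^{-1/2}\},
$$
and with probability at least $0.65$ all the $H_i$ miss one of the closed tips. Add $\beta(B\cap V^\perp)$ to each body. For small $\beta>0$ the resulting bodies belong to $\mathcal K$. By compactness of the tips, the probability remains at least $0.6$ if $\beta$ is small enough.

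*Both problems, curved bodies.* Use Lemma 5(ii), and put $r:=\eta/2$ and $\varepsilon:=r^2/400$. Define
$$
h_J(u):=\tfrac12+\varepsilon\sum_{j\in J}\big((1-|u-s_j|^2/r^2)^+\big)^3,\qquad u\in\mathbb R^d.
$$
At most one summand is non-zero at any point. So $h_J$ is of class $C^2$, its gradient has norm at most $6/400$, and its Hessian has operator norm at most $30/400$. For $u\in\partial B$, the form
$$
\big(h_J(u)-\langle u,\nabla h_J(u)\rangle\big)I+\nabla^2h_J(u)
$$
on $u^\perp$ therefore has all its eigenvalues in $[0.4,0.6]$. This form is the Hessian of the positively homogeneous extension of $h_J|_{\partial B}$. Hence that extension is the support function of a body $K_J\in\mathcal K$ with radii of curvature in $[0.4,0.6]$.

The boundary point $x(u)$ of $K_J$ with outer normal $u$ satisfies
$$
0.4\,|u-u'|\le|x(u)-x(u')|\le0.6\,(\pi/2)\,|u-u'|.
$$
The first inequality holds because $0.4B$ is a Minkowski summand of $K_J$, and the second by integration along a great circle. Thus $K_J\in\mathcal K_S\cap\mathcal K_{NF}$. Clearly $d_H(K_J,K_{J\triangle\{j\}})=\varepsilon$.

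Let $s_j$ be $t$-hidden. In Problem II every unit vector $u\in E_i^\perp$ satisfies $|u-s_j|\ge|\Pi_is_j|>r$. So the two support functions agree on $E_i^\perp$, and the shadows coincide.

In Problem I let $x$ belong to exactly one of $K_J$ and $K_{J\triangle\{j\}}$. Then $|x|\le1/2+\varepsilon$, and $\langle x,u\rangle>1/2$ for some unit vector $u$ with $|u-s_j|<r$. It follows that $|x-u/2|^2\le\varepsilon+\varepsilon^2\le r^2$. So $x\in B(s_j/2,2r)\subset B(s_j/2,t)$, and the sections coincide.

In both problems $\varepsilon\asymp t_0^2\,\ell(\nu)^{2/m}$. This is the asserted order of $e_{\rm I}(\mathcal K_S)$ and $e_{\rm II}(\mathcal K_{NF})$, respectively. ∎
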